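# Entangled Probes Cannot Replace an Ancilla: The Entanglement Cost of Quantum Process Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does an ancilla help to learn a quantum channel once entanglement across channel uses is free? Oufkir (2023) showed that, up to a logarithm, it does not help non-adaptive incoherent strategies. We show that for general strategies it saves a factor of order $d_{\rm in}$. Without an ancilla, learning a channel to diamond distance $\varepsilon$ takes $\Theta(d_{\rm in}^3d_{\rm out}^2/\varepsilon^2)$ uses, even with entangled probes, collective measurements and adaptivity. The unrestricted rate $\Theta(d_{\rm in}^2d_{\rm out}^2/\varepsilon^2)$ is reached with $O(d_{\rm in}^2d_{\rm out}^2\log(d_{\rm in})/\varepsilon^2)$ ebits between the probes and the ancilla. We prove that a small constant fraction of this entanglement gains at most a constant factor over having none. If every output must be measured on its own, the same statements hold with $d_{\rm out}^3$ in place of $d_{\rm out}^2$.

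---

In quantum process tomography, a learner sends probes through an unknown channel $\mathcal N:\mathbb C^{d_{\rm in}\times d_{\rm in}}\to\mathbb C^{d_{\rm out}\times d_{\rm out}}$ and must return a channel $\tilde{\mathcal N}$ such that

$$d_\diamond(\mathcal N,\tilde{\mathcal N})\le\varepsilon\qquad\text{with probability at least }2/3. \tag{1}$$

When each use is a separate experiment, the optimal number of uses is of order $d_{\rm in}^3d_{\rm out}^3/\varepsilon^2$, with or without an ancilla [Ouf23, BGM26]. Coherent strategies need only order $d_{\rm in}^2d_{\rm out}^2/\varepsilon^2$ uses [MB25, CGO+26], but the known ones entangle the probes with a noiseless ancilla. We ask whether this ancilla is also dispensable. A coherent learner can entangle the probes with one another, so that some serve as references for the others. For qubit rotations this does replace the ancilla [CDPS04]. In general, however, such references must pass through the channel that is being learned.

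**Contribution** We determine the complexity of process tomography in terms of the total entanglement $q$ between the probes and the systems that bypass the channel. Entanglement among the probes of a round is not charged. Let

$$N_k=\frac{d_{\rm in}^2d_{\rm out}^k}{\varepsilon^2},$$

where $k=2$ for general strategies and $k=3$ for strategies that measure each output on its own. For universal constants $c,C>0$, the optimal number of uses is as follows (Corollary 3.4).

| | $q\le cN_k\log d_{\rm in}$, including no ancilla | $q\ge CN_k\log d_{\rm in}$ |
|---|---|---|
| General strategies | $\Theta(d_{\rm in}^3d_{\rm out}^2/\varepsilon^2)$ | $\Theta(d_{\rm in}^2d_{\rm out}^2/\varepsilon^2)$ |
| Outputs measured one by one | $\Theta(d_{\rm in}^3d_{\rm out}^3/\varepsilon^2)$ | $\Theta(d_{\rm in}^2d_{\rm out}^3/\varepsilon^2)$ |

The whole gain of a factor $d_{\rm in}$ thus occurs while $q$ grows by a constant factor. The top right entry was known. The bottom left entry was known for probes that are not entangled across uses.

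The main result is the lower bound, Theorem 2.1. We write a channel near the completely depolarizing channel $\mathcal D$ as an equal mixture of $\mathcal D$ and a channel with positive partial transpose (PPT), and assign any small change of the channel to the first component. The uses on which the second component acts become part of the reference, and they add no entanglement to it. On the other uses the Fisher information is a sum of single-probe terms, however entangled the probes are. A monogamy inequality (Lemma 2.5) bounds the sum of $n$ such terms by $O(n+q\,d_{\rm in}/\log d_{\rm in})$. One algorithm then supplies the two missing upper bounds (Theorem 3.3).

**Related work** Oufkir [Ouf23] proved the non-adaptive incoherent lower bound and matched it up to a logarithm with the ancilla-free estimator of [SKKG22]. Bravo-Prieto, Gong and Mele [BGM26] removed the logarithm and allowed adaptivity, and Chen and Oufkir [CO26] treated bounded Kraus rank. These lower bounds use a fresh probe at every step. The coherent lower bound of [CGO+26] allows an ancilla, so it cannot detect the cost of removing it. To our knowledge, no better bound was available for ancilla-free strategies with entangled probes.

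Ancillas give an exponential advantage in estimating the eigenvalues of Pauli channels [CZSJ22], and this advantage is lost for probes that satisfy the reduction criterion [KJO26]. In single-parameter metrology, entangled probes with and without ancillas are compared in [DM14].

Several of our tools come from earlier work. Bounds on the trace of the Fisher information go back to [GM00]. Their conversion into mutual information bounds by a log-Sobolev inequality appears in [ALPC19], and is used for tomography in [KLMR26, CO26]. Our splitting of the channel is a variant of the simulation method of [DKG12]. The monogamy proof uses the measure-and-condition method of [BH13], and the trace inequality of [SBT17] in the manner of [BT24]; see also [LW14]. The algorithm combines linear inversion with the reduction of mixed-state to pure-state tomography [TWZ25, PSTW25].

## 1 Preliminaries

Throughout, $d_{\rm in},d_{\rm out}\ge2$ and logarithms are natural. We write $A=\mathbb C^{d_{\rm in}}$, $B=\mathbb C^{d_{\rm out}}$, $\pi=I/d_{\rm out}$ and $\mathcal D(X)=\mathrm{Tr}(X)\pi$. The Choi matrix of a map $\mathcal M$ is $\mathcal J_{\mathcal M}=\mathrm{id}\otimes\mathcal M(|\Psi\rangle\langle\Psi|)$, where $|\Psi\rangle=d_{\rm in}^{-1/2}\sum_i|ii\rangle$. For Hermiticity-preserving maps,

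$$d_\diamond(\mathcal N,\mathcal M)=\max_{\|\phi\|=1}\|\mathrm{id}\otimes(\mathcal N-\mathcal M)(|\phi\rangle\langle\phi|)\|_1\ \ge\ \|\mathcal J_{\mathcal N}-\mathcal J_{\mathcal M}\|_1 .$$

An operator $\tau\succeq0$ on $X\otimes W$ is PPT if its partial transpose is positive semidefinite. It then satisfies the reduction criterion $\tau\preceq I_X\otimes\mathrm{Tr}_X\tau$ [HH99]. A channel $\mathcal P$ is PPT if its Choi state is. Equivalently, $\mathsf T\circ\mathcal P$ is completely positive, where $\mathsf T$ is transposition. We measure entanglement by the relative entropy to the set of PPT states [Rai99]:

$$E(X:W)_\omega=\min_{\sigma\ \text{PPT state}}D(\omega\|\sigma),\qquad D(\omega\|\sigma)=\mathrm{Tr}\,\omega(\log\omega-\log\sigma).$$

This quantity vanishes on separable states. It is at most the entanglement of formation, and hence at most $\log\min\{\dim X,\dim W\}$.

**General strategies** A strategy is a finite rooted tree whose nodes are classical histories. At an internal node $h$, the learner holds $n_h$ probes and a finite-dimensional register $R_h$ that contains all its other quantum systems. The probes pass through $\mathcal N^{\otimes n_h}$. The learner then applies an instrument to $R_h\otimes B^{\otimes n_h}$, whose outcome selects a child $h'$ and whose quantum output is $R_{h'}\otimes A^{\otimes n_{h'}}$. The state at the root is fixed, and each leaf is labelled by an estimate.

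Let $\rho_h$ be the unnormalized state on arrival at $h$, and let $p_h=\mathrm{Tr}\rho_h$. The strategy makes $N$ uses if $\sum n_h\le N$ along every path. It has *entanglement cost* at most $q$ if, for every channel $\mathcal N$,

$$\sum_h p_h\,E(A^{\otimes n_h}:R_h)_{\rho_h/p_h}\le q. \tag{2}$$

Every strategy has cost at most $N\log d_{\rm in}$. The tree may be drawn at random, in which case (2) is averaged over the draw. A final measurement with a continuum of outcomes is covered by rounding the estimate to a finite net.

**Ancilla-free strategies** These are the strategies in which every $R_h$ is trivial, so $q=0$. They may entangle any number of probes, measure the outputs collectively, and feed processed outputs back into the channel. The cost remains zero if the learner also has a quantum memory that is separable from the current probes.

**Output-incoherent strategies** Here the outputs of a round are measured one after another. Each is measured by a POVM on $B$ alone, which may depend on all earlier outcomes. An arbitrary instrument, depending on these outcomes, is then applied to $R_h$. This class contains the ancilla-free strategies of [Ouf23]. It excludes joint measurements of an output and an ancilla.

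**Fisher information** For $\sigma\succeq0$ and Hermitian $X$, let

$$F(\sigma,X)=\sup_{L=L^\dagger}\ \{2\,\mathrm{Tr}(XL)-\mathrm{Tr}(\sigma L^2)\}.$$

This is the quantum Fisher information of a family passing through $\sigma$ with derivative $X$. The first two properties below follow from the definition, and the third is the standard monotonicity [Pet96].

- **(F1)** $F(\sigma,X)$ is finite exactly when $X=\frac12(\sigma L+L\sigma)$ for a Hermitian $L$. Then $F(\sigma,X)=\mathrm{Tr}(\sigma L^2)=\mathrm{Tr}(XL)$, which is a quadratic form in $X$.
- **(F2)** As a function of the pair $(\sigma,X)$, $F$ is subadditive, positively homogeneous and lower semicontinuous.
- **(F3)** For every instrument $\{\Lambda_x\}$, we have $\sum_xF(\Lambda_x(\sigma),\Lambda_x(X))\le F(\sigma,X)$.

Fix a Hilbert–Schmidt orthonormal basis $\{P_\alpha\}$ of the Hermitian operators on $A$, and one, $\{Q_\beta\}$, of the traceless Hermitian operators on $B$. For a state $\omega$ on $A\otimes W$, define

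$$\Gamma(A|W)_\omega=\sum_\alpha F(\omega_W,\omega_\alpha),\qquad\omega_\alpha=\mathrm{Tr}_A[(P_\alpha\otimes I)\omega].$$

This measures the sensitivity of the probe $A$ when $W$ is available as a reference. By (F3), discarding part of $W$ cannot increase it.

## 2 Lower bound

The following tradeoff gives the lower bounds in all four entries of the table.

**Theorem 2.1.** *There is a universal constant $c_0>0$ such that the following holds for $\varepsilon\le1/16000$. If a strategy with $N$ uses and entanglement cost at most $q$ achieves (1) for every channel, then*

$$N\ge c_0N_k\qquad\text{and}\qquad\frac N{d_{\rm in}}+\frac q{\log d_{\rm in}}\ge c_0N_k$$

*with $k=2$. If the strategy is output-incoherent, both inequalities hold with $k=3$.*

For example, a one-round strategy with $o(d_{\rm in}^3d_{\rm out}^2/\varepsilon^2)$ uses needs an ancilla of $\Omega(d_{\rm in}^2d_{\rm out}^2\log(d_{\rm in})/\varepsilon^2)$ qubits.

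*Proof.* As in [Ouf23], the hard channels are random perturbations of $\mathcal D$. Put

$$\bar d=d_{\rm in}d_{\rm out},\qquad m=d_{\rm in}^2(d_{\rm out}^2-1)\ge\tfrac34\bar d^{\,2},\qquad s=\frac{1000\,\varepsilon}{d_{\rm out}\sqrt{\bar d}}.$$

For $\theta\in\mathbb R^m$, define

$$\Delta_\theta(X)=\sum_{\alpha,\beta}\theta_{\alpha\beta}\mathrm{Tr}(P_\alpha X)Q_\beta,\qquad\mathcal N_\theta=\mathcal D+\Delta_\theta,\qquad H_\theta=\sum_{\alpha,\beta}\theta_{\alpha\beta}P_\alpha^{\mathsf T}\otimes Q_\beta .$$

The map $\mathcal N_\theta$ preserves the trace, and its Choi matrix is $(I+d_{\rm out}H_\theta)/\bar d$. Let $\mathcal K$ be the convex set of $\theta$ for which both $H_\theta$ and its partial transpose have operator norm at most $8s\sqrt{\bar d}$. This bound is at most $1/(2d_{\rm out})$. So for $\theta\in\mathcal K$, both $\mathcal N_\theta$ and $\mathcal N_{2\theta}$ are PPT channels.

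Let $\mu$ be the Gaussian law $\mathsf N(0,s^2I_m)$ conditioned on $\mathcal K$. Draw $\theta\sim\mu$, run the strategy on $\mathcal N_\theta$, and let $Y$ be the leaf reached. If the tree is random, $Y$ also records the tree.

**Lemma 2.2.** *The mutual information satisfies $\mathcal I(\theta:Y)\ge\frac38\bar d^{\,2}$.*

*Proof.* Before conditioning, $\langle\phi|H_\theta|\phi\rangle$ is a centered Gaussian of variance at most $s^2$ for every unit vector $\phi$. A $1/4$-net of the sphere gives

$$\mathbb P\big(\|H_\theta\|_\infty>8s\sqrt{\bar d}\big)\le2\cdot9^{2\bar d}e^{-8\bar d}\le\tfrac14 .$$

The same argument applies to the partial transpose. Hence $\mathcal K$ has Gaussian measure at least $1/2$.

Suppose that $\theta,\theta'\in\mathcal K$ give channels within $\varepsilon$ of the same estimate. Then $\|H_{\theta-\theta'}\|_1\le2\varepsilon d_{\rm in}$, so

$$\|\theta-\theta'\|^2\le\|H_{\theta-\theta'}\|_1\|H_{\theta-\theta'}\|_\infty\le32\,\varepsilon d_{\rm in}s\sqrt{\bar d}=0.032\,s^2\bar d^{\,2}\le e^{-3}s^2m .$$

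Multiplying volume by maximal density shows that a ball of radius $s\sqrt{\eta m}$ has Gaussian measure at most $(e\eta)^{m/2}$. A fixed estimate is therefore correct on a set of $\mu$-measure at most $2e^{-m}$.

Success thus has probability at least $2/3$ under the joint law of $(\theta,Y)$, and at most $2e^{-m}$ under the product of the marginals. Data processing gives $\mathcal I(\theta:Y)\ge\frac23(m-\log2)-\log2\ge m/2$, since $m\ge12$. ∎

We now bound the mutual information from above. The bounds are linear in the cost (2), so we may condition on the tree and average at the end.

Each $\rho_h$ is a polynomial in $\theta$. On $\mathcal K$, the channel $\mathcal N_\theta$ lies between $\frac12\mathcal D$ and $\frac32\mathcal D$ in the completely positive order. Hence each $p_h$ is either identically zero or positive on all of $\mathcal K$. We ignore nodes of the first kind.

A Gaussian law of covariance $s^2I$ conditioned on a convex set satisfies the log-Sobolev inequality [BL00]: for smooth $f>0$,

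$$\mathbb E_\mu\Big[f\log\frac f{\mathbb E_\mu f}\Big]\le\frac{s^2}2\,\mathbb E_\mu\frac{\|\nabla f\|^2}f .$$

Define $\Phi_h=\sum_{\alpha,\beta}F(\rho_h,\partial_{\alpha\beta}\rho_h)$, where $\partial_{\alpha\beta}=\partial/\partial\theta_{\alpha\beta}$. Applying (F3) to the trace gives $\|\nabla p_h\|^2/p_h\le\Phi_h$. Taking $f=p_y$ and summing over the leaves, we obtain

$$\mathcal I(\theta:Y)\le\frac{s^2}2\,\mathbb E_\mu\sum_{y\ \rm leaf}\Phi_y . \tag{3}$$

The next lemma controls the growth of $\Phi$ in one round.

**Lemma 2.3.** *Fix $\theta\in\mathcal K$ and an internal node $h$. Put $n=n_h$ and $\mathcal P=\mathcal N_{2\theta}$. For $S\subseteq[n]$, let $\omega^S$ be the state obtained from $\rho_h/p_h$ by applying $\mathcal P$ to each probe outside $S$. Let $W_S$ consist of $R_h$ and these outputs. Then*

$$\sum_{h'\ \text{child of}\ h}\Phi_{h'}\le\Phi_h+4d_{\rm out}^{5-k}\,p_h\,2^{-n}\sum_{S\subseteq[n]}\sum_{t\in S}\Gamma(A_t|W_S)_{\omega^S}.$$

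*Proof.* We may assume that the right side is finite. For every $\delta\in\mathbb R^m$ we have $\mathcal N_{\theta+\delta}=\frac12(\mathcal D+2\Delta_\delta)+\frac12\mathcal P$, and hence

$$\mathcal N_{\theta+\delta}^{\otimes n}=2^{-n}\sum_{S\subseteq[n]}(\mathcal D+2\Delta_\delta)^{\otimes S}\otimes\mathcal P^{\otimes S^c}. \tag{4}$$

Note that $\mathcal P$ does not depend on $\delta$. We apply (4) to $\rho_h(\theta+\delta)$ and differentiate at $\delta=0$. By (F2), it suffices to bound the Fisher information of each term and to average over $S$.

Fix $S$. Write $W=W_S$, $\omega=p_h\omega^S$ and $\omega_{t,\alpha}=\mathrm{Tr}_{A_t}[(P_\alpha\otimes I)\omega_{A_tW}]$. The term indexed by $S$ has value $\omega_W\otimes\pi^{\otimes S}$. Its derivative in the direction $(\alpha,\beta)$ is

$$X_{\alpha\beta}\otimes\pi^{\otimes S}+2\sum_{t\in S}\omega_{t,\alpha}\otimes Q_\beta^{(t)}\otimes\pi^{\otimes S\setminus\{t\}}, \tag{5}$$

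where $X_{\alpha\beta}=\mathrm{Tr}_{A_S}\mathcal P^{\otimes S^c}(\partial_{\alpha\beta}\rho_h)$. By (F3),

$$\sum_{\alpha,\beta}F(\omega_W,X_{\alpha\beta})\le\Phi_h. \tag{6}$$

*General strategies.* Let $L_{\alpha\beta}$ and $L_{t,\alpha}$ be the operators given by (F1) for $X_{\alpha\beta}$ and $\omega_{t,\alpha}$ at $\omega_W$. The corresponding operator for (5) at $\omega_W\otimes\pi^{\otimes S}$ is

$$L_{\alpha\beta}\otimes I+2d_{\rm out}\sum_{t\in S}L_{t,\alpha}\otimes Q_\beta^{(t)} .$$

Since $Q_\beta$ is traceless, all cross terms in its second moment vanish. The Fisher information of (5) is therefore

$$F(\omega_W,X_{\alpha\beta})+4d_{\rm out}\sum_{t\in S}F(\omega_W,\omega_{t,\alpha}).$$

Sum over $\alpha$ and over the $d_{\rm out}^2-1$ values of $\beta$. Using (6), and (F3) for the learner's instrument, we get the claim with $k=2$.

*Output-incoherent strategies.* Let $x_1,\dots,x_n$ be the outcomes on the outputs. For $t\in S$, let $\{M_x\}$ be the POVM selected by $x_{<t}$, with zero elements removed. Put $r_x=\mathrm{Tr}(M_x)/d_{\rm out}$ and $z_{t,\beta}(x)=\mathrm{Tr}(M_xQ_\beta)/r_x$. Then

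$$\sum_xr_xz_{t,\beta}(x)=0,\qquad\sum_{\beta,x}r_xz_{t,\beta}(x)^2\le d_{\rm out}\sum_x\frac{\mathrm{Tr}M_x^2}{\mathrm{Tr}M_x}\le d_{\rm out}^2 . \tag{7}$$

Let $\{\mathcal E_{x_{\le j}}\}$ be the instrument on $W$ that simulates the first $j$ measurements. At a step $t\notin S$ it measures $B_t$, and at a step $t\in S$ it draws $x_t$ from $r$. Set

$$f_j=\sum_{\alpha,\beta}\sum_{x_{\le j}}F\Big(\mathcal E_{x_{\le j}}(\omega_W),\ \mathcal E_{x_{\le j}}\Big(X_{\alpha\beta}+2\sum_{t\in S,\,t\le j}z_{t,\beta}(x_t)\,\omega_{t,\alpha}\Big)\Big).$$

By (5), $f_n$ is the total Fisher information of $R_h$ together with the outcomes. By (6), $f_0\le\Phi_h$. If $j\notin S$, then $f_j\le f_{j-1}$ by (F3). If $j\in S$, we expand the quadratic form. The cross term vanishes by the first part of (7), and the second part and (F3) give

$$f_j-f_{j-1}\le4d_{\rm out}^2\sum_\alpha\sum_{x_{<j}}F\big(\mathcal E_{x_{<j}}(\omega_W),\mathcal E_{x_{<j}}(\omega_{j,\alpha})\big)\le4d_{\rm out}^2\,p_h\,\Gamma(A_j|W)_{\omega^S}.$$

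Summing over $j$ and applying (F3) to the instrument on $R_h$ proves the claim with $k=3$. ∎

It remains to relate $\Gamma$ to entanglement. In the next two lemmas we write $d=d_{\rm in}$. Fix a finitely supported law $\nu$ on unit vectors of $A$ for which $\mathbb E_\nu|v\rangle\langle v|^{\otimes3}$ equals the Haar average. Such a law exists by Carathéodory's theorem. Measuring $A$ with the POVM $\{d\,\nu(v)|v\rangle\langle v|\}_v$ produces a classical register $V$, and we write $\omega_{VW}$ for the image of a state $\omega$ on $A\otimes W$.

**Lemma 2.4.** *Every state $\omega$ on $A\otimes W$ satisfies $\Gamma(A|W)_\omega\le d$. If $\omega$ and $\sigma$ are positive definite states and $\sigma$ is PPT, then*

$$D(\omega_{VW}\|\sigma_{VW})-D(\omega_W\|\sigma_W)\ge\frac{\log d}{6d}\,\big(\Gamma(A|W)_\omega-8\big).$$

*Proof.* By lower semicontinuity, we may assume that $\omega$ is positive definite for both claims. Write $\Gamma=\Gamma(A|W)_\omega$, $\rho=\omega_W$ and $\omega_v=d\langle v|\omega|v\rangle$. Then $0\preceq\omega_v\preceq d\rho$ and $\omega_{VW}=\bigoplus_v\nu(v)\omega_v$.

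Let $L_v$ solve $\omega_v=\frac12(\rho L_v+L_v\rho)$. Consider the pairs $(v,x)$, where $x$ runs over an orthonormal eigenbasis of $L_v$, with probabilities $\nu(v)\langle x|\rho|x\rangle$. On this probability space, the eigenvalue of $L_v$ is the random variable

$$\ell=\frac{\langle x|\omega_v|x\rangle}{\langle x|\rho|x\rangle}\in[0,d],\qquad\mathbb E\ell=1 .$$

Put $g=\mathbb E\ell^2=\mathbb E_\nu F(\rho,\omega_v)$, so that $g\le d$. We have

$$\omega_v=d\sum_\alpha\langle v|P_\alpha|v\rangle\,\omega_\alpha,\qquad\mathbb E_\nu\langle v|P_\alpha|v\rangle\langle v|P_{\alpha'}|v\rangle=\frac{\delta_{\alpha\alpha'}+\mathrm{Tr}P_\alpha\mathrm{Tr}P_{\alpha'}}{d(d+1)} .$$

Since $\sum_\alpha\mathrm{Tr}(P_\alpha)\omega_\alpha=\rho$ and $F(\rho,\rho)=1$, it follows that $g=\frac d{d+1}(\Gamma+1)$. Together with $g\le d$, this gives $\Gamma\le g\le d$, which proves the first claim.

For the second, let $\kappa=\frac{\log d}{3d}$ and $H=\kappa\bigoplus_vL_v$, so that $\mathrm{Tr}(\omega_{VW}H)=\kappa g$. The Gibbs variational principle gives

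$$D(\omega_{VW}\|\sigma_{VW})-D(\rho\|\sigma_W)\ge\kappa g-\log\mathrm{Tr}\exp\big(H+\log\rho-\log\sigma_W+\log\sigma_{VW}\big). \tag{8}$$

The multivariate Golden–Thompson inequality [SBT17, Corollary 3.3] implies that, for Hermitian $H_1,\dots,H_4$,

$$\mathrm{Tr}\,e^{H_1+\dots+H_4}\le\sup_{\xi\in\mathbb R}\big\|e^{(1+i\xi)H_1/2}\cdots e^{(1+i\xi)H_4/2}\big\|_2^2 .$$

The trace in (8) is therefore at most $\sup_\xi\mathrm{Tr}(e^H\tau_{VW})$, where

$$\tau=(I\otimes Z_\xi)\,\sigma\,(I\otimes Z_\xi)^\dagger,\qquad Z_\xi=\rho^{(1+i\xi)/2}\sigma_W^{-(1+i\xi)/2}.$$

For every $\xi$, the operator $\tau$ is a PPT state with $\tau_W=\rho$. Fix $\xi$, and put $\tau_v=d\langle v|\tau|v\rangle$ and $u=\langle x|\tau_v|x\rangle/\langle x|\rho|x\rangle$. Then $\mathbb Eu=1$ and $\mathrm{Tr}(e^H\tau_{VW})=\mathbb E[ue^{\kappa\ell}]$.

We claim that $\mathbb Eu^3\le6$. Let $T=(I\otimes\rho^{-1/2})\tau(I\otimes\rho^{-1/2})$, and let $T'$ be its partial transpose on $A$. Both are PPT and $\mathrm{Tr}_AT=\mathrm{Tr}_AT'=I$, so the reduction criterion gives $0\preceq T,T'\preceq I$. Put $T_v=d\langle v|T|v\rangle$. Expanding the third Haar moment over the six permutations yields

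$$\mathbb E_\nu T_v^3=\frac{d^3}{d(d+1)(d+2)}\Big(I+3\,\mathrm{Tr}_AT^2+\mathrm{Tr}_AT^3+\mathrm{Tr}_AT'^3\Big)\preceq6I .$$

Now $u=\langle\phi|T_v|\phi\rangle$ for the unit vector $\phi$ proportional to $\rho^{1/2}x$, so $u^3\le\langle\phi|T_v^3|\phi\rangle$. Hence $\mathbb Eu^3\le\mathbb E_\nu\mathrm{Tr}(\rho T_v^3)\le6$, as claimed.

For $\ell\in[0,d]$, convexity gives $e^{3\kappa\ell}=d^{\ell/d}\le1+\ell$. Thus $e^{\kappa\ell}-1\le\kappa\ell e^{\kappa\ell}\le\kappa\ell(1+\ell)^{1/3}$. By Hölder's inequality and $\ell^{3/2}(1+\ell)^{1/2}\le\ell^2+\ell/2$,

$$\log\mathbb E[ue^{\kappa\ell}]\le\mathbb E[u(e^{\kappa\ell}-1)]\le\kappa\,6^{1/3}\big(g+\tfrac12\big)^{2/3}\le\kappa\big(\tfrac g2+4\big).$$

The last step uses the arithmetic–geometric mean inequality in the form $(6y^2)^{1/3}\le\frac y4+\frac y4+\frac{32}9$. So the right side of (8) is at least $\frac\kappa2(g-8)\ge\frac\kappa2(\Gamma-8)$. ∎

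Summing this estimate over the probes shows that they cannot all benefit from the same entanglement.

**Lemma 2.5 (Monogamy).** *For every state $\omega$ on $A^{\otimes n}\otimes W$,*

$$\sum_{t=1}^n\Gamma(A_t|W)_\omega\le8n+\frac{6d}{\log d}\,E(A^{\otimes n}:W)_\omega .$$

*Proof.* We prove the bound with $D(\omega\|\sigma)$ in place of $E$, for an arbitrary PPT state $\sigma$. Mixing both states with the same small multiple of the maximally mixed state keeps $\sigma$ PPT and does not increase $D(\omega\|\sigma)$. Since $\Gamma$ is lower semicontinuous, we may assume that both are positive definite.

Measure the probes in order, and let $W_t=V_1\cdots V_tW$. The state $\sigma_{A_tW_{t-1}}$ is PPT across $A_t:W_{t-1}$. Indeed, it is block diagonal in $v_{<t}$, and the partial transpose on $W$ of each block is a positive multiple of $\langle v_{<t}|\sigma_{A_{\le t}W}^{\mathsf T_W}|v_{<t}\rangle\succeq0$. Lemma 2.4 and $\Gamma(A_t|W)\le\Gamma(A_t|W_{t-1})$ now give

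$$\frac{\log d}{6d}\big(\Gamma(A_t|W)_\omega-8\big)\le D(\omega_{W_t}\|\sigma_{W_t})-D(\omega_{W_{t-1}}\|\sigma_{W_{t-1}}).$$

The right sides telescope to at most $D(\omega_{W_n}\|\sigma_{W_n})\le D(\omega\|\sigma)$. ∎

We apply this to the states $\omega^S$ of Lemma 2.3. Let $\sigma$ be PPT across $A^{\otimes n}:R_h$. The partial transpose of $\mathcal P^{\otimes S^c}(\sigma)$ on $W_S$ equals $(\mathsf T\circ\mathcal P)^{\otimes S^c}(\sigma^{\mathsf T_{R_h}})$, which is positive because $\mathcal P$ is a PPT channel. By data processing,

$$E(A_S:W_S)_{\omega^S}\le E_h:=E(A^{\otimes n}:R_h)_{\rho_h/p_h}.$$

The average size of $S$ is $n_h/2$, so Lemmas 2.3–2.5 give

$$\sum_{h'\ \text{child of}\ h}\Phi_{h'}-\Phi_h\le d_{\rm out}^{5-k}\,p_h\min\Big\{2d_{\rm in}n_h,\ 16n_h+\frac{24\,d_{\rm in}}{\log d_{\rm in}}E_h\Big\}.$$

We sum over the internal nodes, using $\Phi_{\rm root}=0$, $\sum_hp_hn_h\le N$ and (2). Together with (3) and Lemma 2.2, this yields

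$$\frac38d_{\rm in}^2d_{\rm out}^2\le\frac{10^6\varepsilon^2}{2d_{\rm in}d_{\rm out}^3}\;d_{\rm out}^{5-k}\min\Big\{2d_{\rm in}N,\ 16N+\frac{24\,d_{\rm in}}{\log d_{\rm in}}\,q\Big\}.$$

Rearranging proves Theorem 2.1. ∎

## 3 Upper bound

Two of the four matching algorithms are already known.

**Theorem 3.1** ([MB25, CGO+26] and [BGM26], respectively). *There is a strategy achieving (1) with $O(d_{\rm in}^2d_{\rm out}^2/\varepsilon^2)$ uses. There is an ancilla-free, output-incoherent strategy achieving (1) with $O(d_{\rm in}^3d_{\rm out}^3/\varepsilon^2)$ uses.*

For the other two we estimate the Choi state. The analysis in [Ouf23] passes through the operator norm of the error. We use instead the norm

$$\|X\|_\star=\|\mathrm{Tr}_{\rm out}X^2\|_\infty^{1/2}=\max_{u\in A,\ \|u\|=1}\|X(|u\rangle\otimes I_{\rm out})\|_2$$

on Hermitian matrices. The next bound can also be deduced from [NPPŻ18].

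**Lemma 3.2.** *For Hermiticity-preserving maps, $d_\diamond(\mathcal N,\mathcal M)\le d_{\rm in}\sqrt{d_{\rm out}}\,\|\mathcal J_{\mathcal N}-\mathcal J_{\mathcal M}\|_\star$.*

*Proof.* Let $X=\mathcal J_{\mathcal N}-\mathcal J_{\mathcal M}$. A unit input vector has the form $(K\otimes I)|\Psi\rangle$ with $\|K\|_2^2=d_{\rm in}$. The Cauchy–Schwarz inequality gives

$$\|(K\otimes I)X(K^\dagger\otimes I)\|_1\le\sqrt{d_{\rm in}d_{\rm out}}\,\big[\mathrm{Tr}(K^\dagger K\,\mathrm{Tr}_{\rm out}X^2)\big]^{1/2}\le d_{\rm in}\sqrt{d_{\rm out}}\,\|X\|_\star .\qquad∎$$

**Theorem 3.3.** *For $\varepsilon\le1$, the guarantee (1) is achieved in one round by*

1. *an ancilla-free strategy with product probes and $O(d_{\rm in}^3d_{\rm out}^2/\varepsilon^2)$ uses;*
2. *an output-incoherent strategy with $O(d_{\rm in}^2d_{\rm out}^3/\varepsilon^2)$ uses.*

A strategy with $N$ uses has cost at most $N\log d_{\rm in}$, so Theorems 2.1, 3.1 and 3.3 establish the table.

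**Corollary 3.4.** *There are universal constants $c,C>0$ such that the following holds for $\varepsilon\le1/16000$. Take $k=2$ for general strategies and $k=3$ for output-incoherent ones. The optimal number of uses at entanglement cost at most $q$ is $\Theta(d_{\rm in}N_k)$ if $q\le cN_k\log d_{\rm in}$, and $\Theta(N_k)$ if $q\ge CN_k\log d_{\rm in}$.*

Both parts of Theorem 3.3 use the same algorithm. One factor of the Choi state $\mathcal J$, of dimension $a$, is measured copy by copy. The other, of dimension $b$, is stored. In case 1 we take $(a,b)=(d_{\rm in},d_{\rm out})$, and in case 2 we take $(a,b)=(d_{\rm out},d_{\rm in})$. From now on the measured factor is written first.

We may assume that $a$ is a power of two, at the price of at most doubling it. To see this, embed $\mathbb C^a$ in the larger space, and fix a channel back to $\mathbb C^a$ that inverts the embedding. Composing $\mathcal N$ with one of these two maps enlarges the relevant dimension. Composing the estimate with the other returns to the original problem without increasing the error.

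Let $\Pi_1,\dots,\Pi_M$, with $M=a(a+1)$, be the projectors of a complete set of mutually unbiased bases [WF89]. They satisfy $\sum_j\Pi_j=(a+1)I$ and $\sum_j\mathrm{Tr}(\Pi_jX)\Pi_j=X+\mathrm{Tr}(X)I$. Consequently

$$\mathcal J=\sum_jD_j\otimes\sigma_j,\qquad D_j=(a+1)\Pi_j-I,\qquad\sigma_j=\frac{\mathrm{Tr}_1[(\Pi_j\otimes I)\mathcal J]}{a+1}.$$

We call the $\sigma_j$ the blocks of $\mathcal J$.

> **Algorithm 1.** Process tomography with one side measured collectively.
>
> 1. Set $\lambda=\lceil C_1a^3b^2/\varepsilon^2\rceil$ and draw $n\sim\mathrm{Poisson}(\lambda)$. If $n>2\lambda$, return $\mathcal D$.
> 2. Use the channel $n$ times in parallel. In case 1, for each use draw a uniform label $j\in[M]$, send $\Pi_j^{\mathsf T}$ and store the output. In case 2, send half of $|\Psi\rangle$, measure the output with $\{\Pi_j/(a+1)\}_j$ to obtain a label $j$, and store the other half.
> 3. For each $j$, apply the measurement of Lemma 3.5 to the stored systems with label $j$. Call the outcome $Y_j$.
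> 4. Form $\hat{\mathcal J}=\lambda^{-1}\sum_jD_j\otimes(Y_j-bI)$, and let $\hat{\mathcal N}$ be the map with this Choi matrix.
> 5. From a fixed finite $\varepsilon/2$-net of channels, return an element closest to $\hat{\mathcal N}$ in diamond distance.

**Correctness** In both cases, a use has label $j$ with probability $\mathrm{Tr}\sigma_j$, and the stored system is then in the state $\sigma_j/\mathrm{Tr}\sigma_j$. We analyze the algorithm without the cutoff in step 1, which is triggered with probability at most $1/\lambda$. The label counts are then independent Poisson variables with means $\lambda\mathrm{Tr}\sigma_j$. Below, a Ginibre matrix is a $b\times b$ matrix of independent standard complex Gaussians.

**Lemma 3.5.** *There are measurements, depending only on $b$ and the number of copies, with the following property. Applied to $\mathrm{Poisson}(w)$ copies of a state $\tau$ on $\mathbb C^b$, they return a matrix distributed as $(\sqrt{w\tau}+G)(\sqrt{w\tau}+G)^\dagger$, where $G$ is Ginibre.*

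*Proof.* Identify $\mathbb C^b\otimes\mathbb C^b$ with the $b\times b$ matrices. The random purification channel [TWZ25, PSTW25] maps $\tau^{\otimes r}$, for every $\tau$, to $\mathbb E_U|\psi_U\rangle\langle\psi_U|^{\otimes r}$, where $\psi_U=\sqrt\tau\,U$ and $U$ is a Haar unitary.

Apply this channel, and then measure with $\frac1{r!}|Z\rangle\langle Z|^{\otimes r}d\gamma(Z)$, where $\gamma$ is the Ginibre law. These operators integrate to the projector on the symmetric subspace; this is the covariant measurement of [Hay98] with a random radius. Given $U$, and averaged over $r\sim\mathrm{Poisson}(w)$, the outcome has $\gamma$-density

$$e^{-w}\sum_{r\ge0}\frac{w^r|\langle\psi_U|Z\rangle|^{2r}}{(r!)^2}=\mathbb E_\varphi\exp\big(-w+2\sqrt w\,\mathrm{Re}\langle e^{i\varphi}\psi_U|Z\rangle\big),$$

where $\varphi$ is a uniform phase. This is the density of $e^{i\varphi}\sqrt{w\tau}\,U+G$. We return $ZZ^\dagger$, which has the stated law because $\gamma$ is invariant under right multiplication by unitaries. ∎

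Let $G_1,\dots,G_M$ be independent Ginibre matrices. For a family $S=(S_j)$ of $b\times b$ matrices, put $T(S)=\sum_jD_j\otimes(S_jG_j^\dagger+G_jS_j^\dagger)$. By Lemma 3.5, the error $\hat{\mathcal J}-\mathcal J$ has the law of

$$\frac1{\sqrt\lambda}\,T\big((\sqrt{\sigma_j})_j\big)+\frac1\lambda\sum_jD_j\otimes(G_jG_j^\dagger-bI). \tag{9}$$

**Lemma 3.6.** *If $S_jS_j^\dagger\preceq\sigma_j$ for all $j$, where the $\sigma_j$ are the blocks of some Choi state, then*

$$d_{\rm in}\sqrt{d_{\rm out}}\ \mathbb E\|T(S)\|_\star=O\big(\sqrt{a^3b^2}\big).$$

*Proof.* Write $T=T(S)$. The identities for the $\Pi_j$, together with $D_j^2=(a^2-1)\Pi_j+I$, give

$$\mathrm{Tr}D_j^2\le(a+1)^2,\qquad\sum_jD_j^2\preceq(a+1)M\,I,\qquad\sum_j|\mathrm{Tr}(D_jX)|^2\le(a+1)^2\|X\|_2^2 .$$

By duality, the last bound implies $\|\sum_jD_j\otimes X_j\|_2^2\le(a+1)^2\sum_j\|X_j\|_2^2$. So for a unit vector $u\in A$, the quantity $\|T(|u\rangle\otimes I_{\rm out})\|_2$ is an $L$-Lipschitz function of $(G_j)_j$, with

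$$L^2=4(a+1)^2\max_j\|\sigma_j\|_\infty.$$

Gaussian concentration over a $1/2$-net of at most $5^{2d_{\rm in}}$ vectors $u$ gives

$$\mathbb E\|T\|_\star\le2\|\mathrm{Tr}_{\rm out}\mathbb ET^2\|_\infty^{1/2}+O\big(L\sqrt{d_{\rm in}}\big).$$

Moreover,

$$\mathbb ET^2=\sum_jD_j^2\otimes\big(bS_jS_j^\dagger+\mathrm{Tr}(S_jS_j^\dagger)I\big)\preceq\sum_jD_j^2\otimes\big(b\sigma_j+\mathrm{Tr}(\sigma_j)I\big).$$

In case 1 we have $\mathrm{Tr}\sigma_j=1/M$. Hence $\mathrm{Tr}_{\rm out}\mathbb ET^2\preceq2b(a+1)I$ and $L^2d_{\rm in}\le4(a+1)$. This gives $\mathbb E\|T\|_\star=O(\sqrt{ab})$, while $d_{\rm in}\sqrt{d_{\rm out}}=a\sqrt b$.

In case 2 we have $\sum_j\sigma_j=I/b$ and $\sigma_j\preceq I/(b(a+1))$. Hence $\mathrm{Tr}_{\rm out}\mathbb ET^2\preceq2(a+1)^2I$ and $L^2d_{\rm in}\le4(a+1)$. This gives $\mathbb E\|T\|_\star=O(a)$, while $d_{\rm in}\sqrt{d_{\rm out}}=b\sqrt a$. ∎

Lemma 3.6 bounds the first term of (9). For the second, let $G'=(G'_j)$ be an independent copy of $G=(G_j)$. Jensen's inequality and the rotation $(G,G')\mapsto(G+G',G-G')/\sqrt2$ give

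$$\mathbb E\Big\|\sum_jD_j\otimes(G_jG_j^\dagger-bI)\Big\|_\star\le\mathbb E\Big\|\sum_jD_j\otimes(G_jG_j^\dagger-G'_jG_j'^\dagger)\Big\|_\star=\mathbb E\|T(G')\|_\star .$$

Let $\zeta=\max_j\|G'_j\|_\infty$, so that $\mathbb E\zeta=O(\sqrt b+\sqrt{\log M})=O(\sqrt{ab})$. The blocks of $\mathcal J_{\mathcal D}$ all equal $I/(Mb)$. Conditionally on $G'$, Lemma 3.6 therefore applies to $G'/(\zeta\sqrt{Mb})$, and $\sqrt{Mb}\,\mathbb E\zeta=O(\sqrt{a^3b^2})$. With Lemma 3.2 we conclude that

$$\mathbb E\,d_\diamond(\hat{\mathcal N},\mathcal N)=O\Big(\sqrt{\frac{a^3b^2}\lambda}+\frac{a^3b^2}\lambda\Big).$$

For a large enough constant $C_1$, this is at most $\varepsilon/20$, and $1/\lambda\le1/10$. By Markov's inequality, with probability at least $7/10$ the cutoff is not triggered and $d_\diamond(\hat{\mathcal N},\mathcal N)\le\varepsilon/4$. The returned channel is then within $3\varepsilon/4$ of $\hat{\mathcal N}$, and so within $\varepsilon$ of $\mathcal N$. The algorithm makes at most $2\lambda=O(a^3b^2/\varepsilon^2)$ uses, which proves Theorem 3.3. ∎

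## 4 Conclusion and open questions

The factor $d_{\rm in}d_{\rm out}$ between incoherent and coherent process tomography has two independent sources. Collective measurement of the outputs accounts for $d_{\rm out}$. Entanglement with systems that bypass the channel accounts for $d_{\rm in}$, and entanglement among the probes cannot substitute for it. Any unbounded gain from the second source requires, up to a constant factor, as much entanglement as the full gain.

We leave three questions open. What is the ancilla-free complexity for channels of Kraus rank $r$? The splitting (4) needs a depolarizing component, and some channels of low rank can transmit a reference. How does the complexity fall inside the constant-factor window left by Corollary 3.4? Finally, is there a similar entanglement threshold for testing whether a channel equals a given one?

## References

[ALPC19] E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT 2019.

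[BGM26] C. Bravo-Prieto, W. Gong, A. A. Mele. Quantum memory advantage for quantum process tomography. arXiv:2607.13476.

[BH13] F. Brandão, A. Harrow. Quantum de Finetti theorems under local measurements with applications. STOC 2013.

[BL00] S. Bobkov, M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. Geom. Funct. Anal. 10, 2000.

[BT24] M. Berta, M. Tomamichel. Entanglement monogamy via multivariate trace inequalities. Commun. Math. Phys. 405, 2024.

[CDPS04] G. Chiribella, G. M. D'Ariano, P. Perinotti, M. F. Sacchi. Efficient use of quantum resources for the transmission of a reference frame. Phys. Rev. Lett. 93, 2004.

[CGO+26] K. Chen, F. Girardi, A. Oufkir, N. Yu, Z. Zhang. Quantum channel tomography: optimal bounds and a Heisenberg-to-classical phase transition. arXiv:2604.17369.

[CO26] K. Chen, A. Oufkir. Near-optimal incoherent tomography of low-rank quantum channels. arXiv:2609.23752.

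[CZSJ22] S. Chen, S. Zhou, A. Seif, L. Jiang. Quantum advantages for Pauli channel estimation. Phys. Rev. A 105, 2022.

[DKG12] R. Demkowicz-Dobrzański, J. Kołodyński, M. Guţă. The elusive Heisenberg limit in quantum-enhanced metrology. Nat. Commun. 3, 2012.

[DM14] R. Demkowicz-Dobrzański, L. Maccone. Using entanglement against noise in quantum metrology. Phys. Rev. Lett. 113, 2014.

[GM00] R. Gill, S. Massar. State estimation for large ensembles. Phys. Rev. A 61, 2000.

[Hay98] M. Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model. J. Phys. A 31, 1998.

[HH99] M. Horodecki, P. Horodecki. Reduction criterion of separability and limits for a class of distillation protocols. Phys. Rev. A 59, 1999.

[KJO26] H. Kang, S. Jeon, C. Oh. Bound entanglement is insufficient for an exponential quantum learning advantage. arXiv:2607.19017.

[KLMR26] U. Keskin, J. Luo, M. Majid, M. Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718.

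[MB25] A. A. Mele, L. Bittel. Optimal learning of quantum channels in diamond distance. arXiv:2512.10214.

[NPPŻ18] I. Nechita, Z. Puchała, Ł. Pawela, K. Życzkowski. Almost all quantum channels are equidistant. J. Math. Phys. 59, 2018.

[LW14] K. Li, A. Winter. Relative entropy and squashed entanglement. Commun. Math. Phys. 326, 2014.

[Ouf23] A. Oufkir. Sample-optimal quantum process tomography with non-adaptive incoherent measurements. arXiv:2301.12925.

[Pet96] D. Petz. Monotone metrics on matrix spaces. Linear Algebra Appl. 244, 1996.

[PSTW25] A. Pelecanos, J. Spilecki, E. Tang, J. Wright. Mixed state tomography reduces to pure state tomography. arXiv:2511.15806.

[Rai99] E. Rains. Bound on distillable entanglement. Phys. Rev. A 60, 1999.

[SBT17] D. Sutter, M. Berta, M. Tomamichel. Multivariate trace inequalities. Commun. Math. Phys. 352, 2017.

[SKKG22] T. Surawy-Stepney, J. Kahn, R. Kueng, M. Guţă. Projected least-squares quantum process tomography. Quantum 6, 2022.

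[TWZ25] E. Tang, J. Wright, M. Zhandry. Conjugate queries can help. arXiv:2510.07622.

[WF89] W. Wootters, B. Fields. Optimal state-determination by mutually unbiased measurements. Ann. Phys. 191, 1989.
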